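# Conditional Independence Testing in the Presence of Drift and Lagged Cross-Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Two time series can be conditionally independent at every time and still depend on each other at every other lag. The dynamic generalized covariance measure (dGCM) test of Wieck-Sosa, Haddad, and Ramdas has a null hypothesis that permits such lagged dependence, but its assumptions force all cross-covariances of the errors to vanish. We ask what it costs to allow them when the regression functions drift and only one realization is observed.

Let $s$ be the sum of the smoothness indices of the two regression functions. Suppose the cross-covariances of the errors decay like $h^{-\beta_+}$ when $X$ leads by $h$ steps, and like $h^{-\beta_-}$ when $Y$ leads. For arbitrary exogenous covariates, we prove that the smallest detectable conditional covariance has order

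$$\max\big\{n^{-1/2},\ n^{-\beta s/(\beta+s)}\big\},\qquad \beta=\max(\beta_+,\beta_-).$$

Hence, root-$n$ testing is possible exactly when $1/\beta+1/s\le 2$, and only the *faster* direction of decay matters. The optimal test predicts one series from its past and the other from its future. When $1/\beta+1/s<2$, it is asymptotically equivalent to the test that knows both regression functions. If the faster direction is unknown, the slower one determines the rate.

## Contents

1. Introduction
2. The Forward–Backward dGCM (FB-dGCM)
3. Assumptions and the Main Theoretical Result for FB-dGCM
4. FB-dGCM with Piecewise Polynomial Sieves
5. Future Work

A. Extensions  B. Auxiliary Lemmas  C. Proofs

## 1 Introduction

Conditional independence (CI) cannot be tested without restricting the null hypothesis [SP20]. Tests based on the generalized covariance measure restrict it by requiring that the regressions of $X$ and $Y$ on $Z$ can be estimated well. Wieck-Sosa, Haddad, and Ramdas [WHR25] extended this approach to one realization of a nonstationary process. Their dGCM test monitors the partial sums of the products of residuals from two time-varying regressions.

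**The role of lagged cross-dependence.** The null hypothesis of [WHR25] concerns one time at a time. Their Assumption 3.4 asks for more: each error must have mean zero given the inputs used to fit the other regression. With either sequential or full-sample fitting, this makes the two error processes uncorrelated at all lags. Yet in causal discovery, one often tests a link at one lag while links at other lags are present.

The distinction matters. Let $Y_t$ be iid standard normal and let $X_t=Y_{t-1}$, so that $X_t$ and $Y_t$ are independent. Use the true mean for $X$, and estimate the mean of $Y$ by averages over $M$ equal blocks. The product of the estimation errors is zero, but the sum of the residual products has mean $-M(1-M/n)$. For $M\asymp n^{2/3}$, this bias is much larger than $\sqrt n$. We therefore ask:

> How much drift and how much lagged cross-dependence can a CI test tolerate at the same time?

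**Our results.** Theorem 4.1 gives the minimax rate stated in the abstract, without logarithmic factors. For equally smooth regressions, the lower bound holds even against an iid bivariate normal alternative.

The upper bound needs less smoothness than the usual theory. With the standard estimation rates $n^{-s_f/(2s_f+1)}$ and $n^{-s_g/(2s_g+1)}$, the product-rate condition of [WHR25] requires $s_fs_g>1/4$, and hence $s_f+s_g>1$. Our condition for matching the oracle test is

$$s_f+s_g>\frac{\beta}{2\beta-1},$$

which is strictly weaker for every $\beta>1$. For example, if $\beta=3$ and $s_f=s_g$, the required smoothness falls from $1/2$ to $3/10$. The covariate path may be trending, periodic, or persistent. We do assume that it is exogenous, so it cannot contain lags of $X$ or $Y$.

**Minimax theory for independent data.** With independent errors, the threshold $s_f+s_g=1/2$ is known for the expected conditional covariance [Rob+09]. Its analogue for variance estimation on a grid is due to Wang et al. [Wan+08]. Undersmoothing [DN94] and fitting the two regressions on separate samples [NR18] are established ways to approach this threshold, which is the limit of ours as $\beta\to\infty$. The closest minimax work under dependence that we know is by Park and Jung [PJ26], who study weighted covariances with unknown means on a dependency graph. In our model, every pair of times may be dependent, and the direction of the dependence matters.

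**Limitations of the existing literature.** Differences taken at a long lag are a standard device for estimating covariances in the presence of a trend [HV03; CLZ21; Cha22; BW23]. These methods balance the same two sources of bias that we do. Other recent work treats CI testing for time series [SS26] and independence of entire nonstationary series [Zha26]. To our knowledge, the sharp trade-off between memory and smoothness, its one-sided form, and its attainability for arbitrary covariate paths are new.

We borrow several ideas. Pairing forward and backward deviations is known in panel econometrics [AB95; Hay09]. Our interleaved folds resemble those used for cross-validation in [CM91] and in Subsection 5.1 of [WHR25]. Controlling sequential leverages by a determinant goes back to [LW82]. Hiding a random mean in the noise, with moment matching, follows [Wan+08].

**Paper outline.** Section 2 introduces the test. Section 3 gives its guarantees for a general sieve. Section 4 shows that the rate is optimal, and Section 5 lists open problems. Section A treats an unknown direction and unknown exponents. Sections B and C contain the proofs.

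## 2 The Forward–Backward dGCM (FB-dGCM)

### 2.1 Setting and notation

We observe $(X_t,Y_t,Z_t)_{t\in[n]}$, where $X_t$ and $Y_t$ are real. A fixed time-offset between $X$ and $Y$ can be absorbed by relabeling. We assume that the covariates are exogenous: the law of $(X_t,Y_t)$ given the whole path $Z=(Z_1,\dots,Z_n)$ depends on the path only through $Z_t$. All probabilities below are conditional on $Z$, and all upper bounds are uniform in $Z$. Write

$$X_t=f(t/n,Z_t)+\varepsilon_t,\qquad Y_t=g(t/n,Z_t)+\xi_t,$$

where the errors have mean zero. We identify a function of $x_t=(t/n,Z_t)$ with the vector of its $n$ values. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. Constants $c,C$ may depend on the fixed model parameters, but not on $n$ or $Z$.

### 2.2 The null hypothesis of conditional independence

The null hypothesis is

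$$X_t\perp\!\!\!\perp Y_t\mid Z_t\quad\text{for all }t\in[n].\tag{1}$$

Let $R_t=\varepsilon_t\xi_t$ and $\rho_t=\mathbb E R_t$, so that (1) implies $\rho_t=0$. For $a\in\mathbb R^n$ and a lag-window size $L\in[n]$, define

$$T(a)=\max_{k\le n}\Big|\sum_{t\le k}a_t\Big|,\qquad Q_L(a)=\frac1L\sum_{t=L}^n\Big(\sum_{u=t-L+1}^t a_u\Big)^2 .$$

Up to scaling and an initial segment, $T$ is the univariate dGCM statistic, and $Q_L$ is its cumulative variance estimator. We measure the distance from the null by

$$\Delta_n=n^{-1}T\big((\rho_t)_{t\in[n]}\big).$$

### 2.3 Main ideas and the algorithm

Suppose first that there are no covariates, and that $f$ and $g$ are Hölder of orders $s_f,s_g\le1$. Consider the product

$$(X_t-X_{t-m})(Y_t-Y_{t+m}).$$

The drift contributes $O((m/n)^{s_f+s_g})$ to its mean. The errors contribute

$$\rho_t-\operatorname{Cov}(\varepsilon_t,\xi_{t+m})-\operatorname{Cov}(\varepsilon_{t-m},\xi_t)+\operatorname{Cov}(\varepsilon_{t-m},\xi_{t+m}).$$

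In each unwanted term, $\varepsilon$ comes at least $m$ steps *before* $\xi$. Dependence in the other direction never enters the bias.

With arbitrary covariates, some times have no suitable neighbors. Differencing also inflates the variance. We address both problems with sequential ridge regression.

Let $b_1,b_2,\dots$ be basis functions of $x_t$. Given a set of times, called a *fold*, and a real number $M>0$, apply Gram–Schmidt to the restrictions of $b_1,\dots,b_{\lfloor M\rfloor}$ to the fold. Call the resulting vectors $e_k$, with $e_k=0$ if $b_k$ adds no new direction. Put

$$W=I+\sum_{k\le M}\big(\exp\sqrt{M/k}-1\big)\,e_ke_k^\top .$$

By Cholesky factorization, there are a unit lower triangular $F$ and a unit upper triangular $B$ such that

$$FWF^\top=\operatorname{diag}(v_t),\qquad BWB^\top=\operatorname{diag}(v'_t).\tag{2}$$

Thus $(FX)_t$ is the residual from a ridge prediction of $X_t$ based on earlier times in the fold, and $(BY)_t$ is the residual from a prediction of $Y_t$ based on later times. Call a time *retained* if $\log v_t\le1$ and $\log v_t'\le1$. The other times have high leverage, and we pass them to a further round with a smaller sieve.

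**Algorithm 1** (The FB-dGCM test)

**Input:** data, basis, exponent $\beta>1$, gap $m\in\mathbb N$, fraction $\lambda\in(0,1/8]$, lag-window size $L$, level $\alpha$.

1. Set $S=[n]$ and $\kappa=3/(4\beta)$.
2. While $|S|>nm^{-\beta}$:
   - Set $p=|S|/n$, $m_S=\lceil mp^{\kappa}\rceil$, and $M=\lambda|S|/m_S$.
   - Deal the elements of $S$, in increasing order, cyclically into $m_S$ folds.
   - Compute (2) in each fold.
   - For each retained time $t$, set $\hat R_t=(FX)_t(BY)_t$ and remove $t$ from $S$.
3. Set $\hat R_t=0$ for the remaining $t\in S$.
4. Reject if $T(\hat R)>c_\alpha\,Q_L(\hat R)^{1/2}$. Here $c_\alpha$ is the $1-\alpha$ quantile of the maximum absolute value of a standard Brownian motion on $[0,1]$.

The folds, the matrices, and the retained times depend on the data only through $Z$.

## 3 Assumptions and the Main Theoretical Result for FB-dGCM

Fix $\Theta\ge5$, exponents $\beta\ge\beta_0>1$, and $s_f,s_g>0$. Put $s=s_f+s_g$ and $s_0=\min(s_f,s_g)$.

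### 3.1 Assumptions on dependence and nonstationarity

We use the functional dependence measure of Wu [Wu05]. For a function $V$ of iid inputs $(\eta_k)_{k\in\mathbb Z}$, let $V^{(k)}$ be its value after $\eta_k$ is replaced by an independent copy.

**Assumption 3.1** (Temporal dependence). *We have $(\varepsilon_t,\xi_t)=G_{t,n}(\eta_t,\eta_{t-1},\dots)$ for measurable maps $G_{t,n}$, which may depend on $Z$. For all $t$ and $h\ge0$,*

$$\max\big\{\|\varepsilon_t-\varepsilon_t^{(t-h)}\|_8,\ \|\xi_t-\xi_t^{(t-h)}\|_8\big\}\le\theta(h):=\Theta\,(h\vee1)^{-\beta_0}.$$

The maps $G_{t,n}$ may change arbitrarily with $t$.

**Assumption 3.2** (One-sided cross-dependence). *For all $t$ and $h\ge1$, $|\operatorname{Cov}(\varepsilon_t,\xi_{t+h})|\le\Theta h^{-\beta}$.*

**Assumption 3.3** (Sieve approximation). *Let $\mathcal V_k=\operatorname{span}(b_1,\dots,b_k)$ and $\mathcal V_0=\{0\}$. For every $k\ge0$,*

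$$\inf_{b\in\mathcal V_k}\Big(\frac1n\sum_{t=1}^n|f(x_t)-b(x_t)|^4\Big)^{1/4}\le\Theta\,(k+1)^{-s_f},$$

*and the same holds for $g$ with exponent $s_g$.*

### 3.2 Main theoretical result for FB-dGCM

The first result compares the residual products with the true error products. It holds under both the null and the alternative. Let $N_L(a)=T(a)+Q_L(a)^{1/2}$, which is a norm on $\mathbb R^n$.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold with $s<2\beta/(4\beta-3)$. Put $M_0=\lambda n/m$. Then, for all $m$, $\lambda$, and $L$,*

$$\mathbb E\,N_L(\hat R-R)\le C\Big\{nm^{-\beta}+nM_0^{-s}+\sqrt n\,\big(\sqrt\lambda+M_0^{-s_0}\big)\Big\}.$$

The restriction on $s$ loses nothing, because Assumption 3.3 remains true when $s_f$ and $s_g$ are lowered. Define

$$r_n(s,\beta)=\max\{n^{-1/2},n^{-\beta s/(\beta+s)}\},\qquad s_*=\frac\beta{2\beta-1}<\frac{2\beta}{4\beta-3}.$$

**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 hold.*

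*(a) Let $\tilde s=\min(s,s_*)$, $\lambda=1/8$, and $m=\lceil n^{\tilde s/(\beta+\tilde s)}\rceil$. Then*

$$\mathbb E\max_{k\le n}\Big|\frac1n\sum_{t\le k}(\hat R_t-\rho_t)\Big|\le C\,r_n(s,\beta).$$

*(b) Suppose $1/\beta+1/s<2$. Choose $\tilde s\le s$ with $s_*<\tilde s<2\beta/(4\beta-3)$. Set $m=\lceil n^\mu\rceil$ and $\lambda=n^{-\nu}/8$, where*

$$\frac1{2\beta}<\mu<\mu+\nu<1-\frac1{2\tilde s}.$$

*Then $\mathbb E\,N_L(\hat R-R)\le Cn^{1/2-c}$ for every $L$.*

*(c) In the setting of (b), let $L\to\infty$ and $L/n\to0$, and fix $\sigma>0$. The rejection probability of Algorithm 1 tends to $\alpha$, uniformly over the null distributions with $\operatorname{Var}(\sum_tR_t)\ge\sigma^2n$.*

By (b), the statistic and its critical value each differ by $o_P(\sqrt n)$ from their counterparts computed with the true errors.

## 4 FB-dGCM with Piecewise Polynomial Sieves

### 4.1 Setting and notation

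Let $Z_t\in[0,1]^d$ with $d\ge0$, and put $D=d+1$. Fix an integer $J\ge D\max(s_f,s_g)$. As the basis, take the monomials of degree less than $J$ restricted to the dyadic cubes of $[0,1]^D$, listed from coarse to fine.

For $\beta_+,\beta_-\in[\beta_0,\infty)$, let $\mathcal P_n=\mathcal P_n(s_f,s_g,\beta_+,\beta_-)$ consist of all covariate paths and conditional distributions that satisfy Assumptions 3.1 and 3.3 and

$$|\operatorname{Cov}(\varepsilon_t,\xi_{t+h})|\le\Theta h^{-\beta_+},\qquad|\operatorname{Cov}(\varepsilon_{t+h},\xi_t)|\le\Theta h^{-\beta_-},\qquad h\ge1.$$

Define $\mathcal P_n^{\mathrm H}$ by replacing Assumption 3.3 with the requirement that $f$ and $g$ have Hölder norms at most $\Theta$, of orders $Ds_f$ and $Ds_g$. By Taylor's theorem, this implies Assumption 3.3 for every path, with a larger constant.

Fix $\alpha\in(0,1/2)$. The *minimax separation* $\Delta_n^*(\mathcal P)$ is the infimum of the $\delta$ for which some test has both of the following properties:

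- Its Type-I error is at most $\alpha$ on the members of $\mathcal P$ that satisfy (1).
- Its Type-II error is at most $\alpha$ on the members of $\mathcal P$ with $\Delta_n\ge\delta$.

### 4.2 Theoretical result for the minimax separation

**Theorem 4.1.** *Let $\beta=\max(\beta_+,\beta_-)$ and $s=s_f+s_g$. As $n\to\infty$, the following hold.*

*(a) $\Delta_n^*(\mathcal P_n)\asymp r_n(s,\beta)$.*

*(b) If $2\beta s_0>s$, then also $\Delta_n^*(\mathcal P^{\mathrm H}_n)\asymp r_n(s,\beta)$. In every case,*

$$c\,r_n(s,\beta)/\log n\le\Delta_n^*(\mathcal P^{\mathrm H}_n)\le C\,r_n(s,\beta).$$

*(c) Suppose $s_f=s_g$. There are a covariate path and a constant $c>0$ with the following property. In either model, every level-$\alpha$ test has power at most $\alpha+o(1)$ when the pairs $(X_t,Y_t)$ are iid standard bivariate normal with correlation $cn^{-\beta s/(\beta+s)}$.*

In both models, therefore, root-$n$ testing is possible if and only if $1/\beta+1/s\le2$. The condition in (b) always holds when $s_f=s_g$. In that case, the threshold for each index approaches $1/2$ as $\beta\downarrow1$. So the smoothness demanded by the product-rate condition is exactly what is needed at the edge of long-range cross-dependence.

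**Remark 4.1** (Any covariate process). For $d\ge1$, the lower bound uses a persistent covariate path. No such choice is needed in the varying-coefficient model $f(u,z)=\sum_{j\le q}f_j(u)h_j(z)$, with $g$ of the same form. Here the $h_j$ are fixed and bounded, $h_1=1$, and the coefficient functions have Hölder orders $s_f$ and $s_g$. Theorem 3.2 applies with the product basis, and the lower bound for $d=0$ ignores the covariates. Hence, the bounds in (b) hold for every covariate process, including iid ones.

## 5 Future Work

We have not determined whether the logarithm in Theorem 4.1(b) is needed for very unbalanced Hölder classes. We also do not know the exact rate when the regressions are rough in $z$ and the covariates are known to mix rapidly. Backward prediction relies on exogeneity, so conditioning on lagged outcomes needs a different argument. Finally, our results are theoretical, and the finite-sample choice of $m$ and $\lambda$ deserves a numerical study. Proposition A.2 limits what any data-driven choice can achieve.

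## A Extensions

### A.1 Unknown direction

Algorithm 1 must be told which series to predict from the past. This information cannot be learned from the data without loss.

**Proposition A.1.** *Let $\beta_0\le\beta<\beta'$. The union of $\mathcal P_n(s_f,s_g,\beta,\beta')$ and $\mathcal P_n(s_f,s_g,\beta',\beta)$ has minimax separation of order $r_n(s,\beta)$.*

By Theorem 4.1, each of the two models alone has rate $r_n(s,\beta')$.

### A.2 No double robustness between memory and smoothness

One might hope for a test that performs well if *either* the drift is smooth *or* the memory is short. No such test exists in general.

**Proposition A.2.** *Let $\beta_0\le\beta<\beta'$ and $s<s'$. The union of $\mathcal P_n(s'/2,s'/2,\beta,\beta)$ and $\mathcal P_n(s/2,s/2,\beta',\beta')$, with a common basis, has minimax separation of order $r_n(s,\beta)$.*

For example, the models with $(s',\beta)=(1,3/2)$ and $(s,\beta')=(3/5,4)$ each permit root-$n$ testing. Their union has rate $n^{-3/7}$.

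## B Auxiliary Lemmas

**Lemma B.1.** *Under Assumption 3.1, every deterministic vector $a$ and matrix $A$ satisfy*

$$\|a^\top\varepsilon\|_8+\|a^\top\xi\|_8\le C\|a\|,\qquad\|\varepsilon^\top A\xi-\mathbb E\,\varepsilon^\top A\xi\|_4\le C\|A\|_F .$$

**Proof.** The martingale difference of $V$ associated with $\eta_k$ is $\mathbb E(V-V^{(k)}\mid\eta_k,\eta_{k-1},\dots)$. Burkholder's and Minkowski's inequalities therefore give, for $q\ge2$,

$$\|V-\mathbb EV\|_q^2\le C_q\sum_k\|V-V^{(k)}\|_q^2 .\tag{3}$$

Set $\theta(h)=0$ for $h<0$. For $V=a^\top\varepsilon$, we have $\|V-V^{(k)}\|_8\le\sum_t|a_t|\theta(t-k)$. Since $\theta$ is summable, Young's convolution inequality proves the first claim. The same argument applies to $\xi$.

For $V=\varepsilon^\top A\xi$, write

$$V-V^{(k)}=\sum_u(\varepsilon_u-\varepsilon_u^{(k)})(A\xi)_u+\sum_u(A^\top\varepsilon^{(k)})_u(\xi_u-\xi_u^{(k)}).$$

By Hölder's inequality and the first claim, its $L^4$ norm is at most $C\sum_u\theta(u-k)(\|A_{u\cdot}\|+\|A_{\cdot u}\|)$. Apply (3) and Young's inequality again. □

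**Lemma B.2.** *(a) For every $a\in\mathbb R^n$, $N_L(a)\le2\sum_t|a_t|$.*

*(b) Suppose that $w_t\ge0$ and $\|\sum_{t\in\mathcal I}V_t\|_4^2\le\sum_{t\in\mathcal I}w_t$ for every interval $\mathcal I$. Then $\mathbb E\,N_L(V)\le C(\sum_tw_t)^{1/2}$.*

**Proof.** Each time belongs to at most $L$ windows. This gives $Q_L(a)\le(\sum|a_t|)^2$ in (a) and $\mathbb EQ_L(V)\le\sum w_t$ in (b). Clearly $T(a)\le\sum|a_t|$.

Theorem 1 of [Mór76] implies the following: if $\mathbb E|\sum_{\mathcal I}V_t|^4\le(\sum_{\mathcal I}w_t)^2$ for all intervals, then $\mathbb E\,T(V)^4\le C(\sum_tw_t)^2$ with an absolute constant. This completes (b). □

**Lemma B.3.** *Consider one round of Algorithm 1. Regard $F$ and $B$ as matrices indexed by $S$, with zero entries between different folds. Let $P$ be the coordinate projection onto the retained times.*

*(a) At least half of $S$ is retained.*

*(b) $\|PF\|_{\mathrm{op}}^2\le3$ and $\|P(F-I)\|_F^2\le4\lambda|S|$.*

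*(c) If $f$ satisfies Assumption 3.3 with exponent $\tau>0$, then $\|PFf\|^2\le Cnp^{1/2}M^{-2\tau}$.*

*Parts (b) and (c) also hold for $B$.*

**Proof.** Since $W\succeq I$ and $F$ has unit diagonal, (2) gives

$$FF^\top\preceq\operatorname{diag}(v_t),\qquad v_t\ge1+\|(F-I)_{t\cdot}\|^2.$$

In each fold,

$$\sum_t\log v_t=\log\det W\le\sum_{k\le M}\sqrt{M/k}\le2M .$$

The same statements hold for $B$ and $v'_t$. Hence at most $4M$ times per fold are not retained. The total is at most $4Mm_S=4\lambda|S|\le|S|/2$, which proves (a). On retained times, $v_t\le3$ and $v_t-1\le2\log v_t$, which proves (b).

For (c), let $\delta_k^2$ be the sum over folds of the squared Euclidean distance from $f$ to $\mathcal V_k$ on that fold. Using one approximant for all folds, the Cauchy–Schwarz inequality and Assumption 3.3 give

$$\delta_k^2\le\Theta^2np^{1/2}(k+1)^{-2\tau}.$$

In each fold, $W^{-1}=F^\top\operatorname{diag}(v_t^{-1})F$. Therefore

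$$\tfrac13\|PFf\|^2\le\sum_{\text{folds}}f^\top W^{-1}f=\sum_{k\le M}\exp\big(-\sqrt{M/k}\big)(\delta_{k-1}^2-\delta_k^2)+\delta_{\lfloor M\rfloor}^2 .$$

For $i\ge0$, the terms with $M2^{-i-1}<k\le M2^{-i}$ contribute at most

$$\exp(-2^{i/2})\,\delta^2_{\lfloor M2^{-i-1}\rfloor}\le\Theta^2np^{1/2}M^{-2\tau}\,2^{2\tau(i+1)}\exp(-2^{i/2}).$$

This is summable in $i$. The last term satisfies $\delta^2_{\lfloor M\rfloor}\le\Theta^2np^{1/2}M^{-2\tau}$. □

## C Proofs

### C.1 Proof of Theorem 3.1

Fix a round. Since $p>m^{-\beta}$, we have $mp^\kappa\ge1$. Hence

$$mp^\kappa\le m_S\le2mp^\kappa,\qquad M\ge\tfrac12M_0\,p^{1-\kappa}.\tag{4}$$

For a retained time, decompose

$$\hat R_t-R_t=(Ff)_t(Bg)_t+\big[(Ff)_t(B\xi)_t+(F\varepsilon)_t(Bg)_t\big]+q_t,$$

where $q_t=(F\varepsilon)_t(B\xi)_t-\varepsilon_t\xi_t$. Extend each term by zero to all other times. We bound the expected $N_L$ norm of each term.

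**Step 1 (Drift term).** By Lemma B.2(a), the Cauchy–Schwarz inequality, Lemma B.3(c), and (4), the first term contributes at most

$$2\|PFf\|\,\|PBg\|\le CnM_0^{-s}\,p^{1/2-s(1-\kappa)}.$$

**Step 2 (Linear terms).** For an interval $\mathcal I$, let $P_{\mathcal I}$ project onto the retained times in $\mathcal I$. The sum of $(Ff)_t(B\xi)_t$ over these times is $(B^\top P_{\mathcal I}Ff)^\top\xi$. By Lemmas B.1 and B.3(b), its squared $L^4$ norm is at most $C\sum_{t\in\mathcal I}(PFf)_t^2$. The other linear term is symmetric.

Now apply Lemma B.2(b) and Lemma B.3(c) with $\tau=s_0$. The two terms contribute at most

$$C\sqrt n\,M_0^{-s_0}\,p^{1/4-s_0(1-\kappa)}.$$

**Step 3 (Quadratic term).** For retained $t$, put $w_t=\|(F-I)_{t\cdot}\|^2+\|(B-I)_{t\cdot}\|^2$. Lemma B.3(b) gives $\sum w_t\le8\lambda|S|$. Let $\Lambda$ be any diagonal matrix supported on the retained times, with entries in $\{-1,0,1\}$. Then $\sum_t\Lambda_{tt}q_t=\varepsilon^\top A\xi$, where

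$$A=F^\top\Lambda B-\Lambda=(F-I)^\top\Lambda PB+\Lambda(B-I),\qquad\|A\|_F^2\le C\sum_t\Lambda_{tt}^2w_t .$$

Take $\Lambda=P_{\mathcal I}$. Lemmas B.1 and B.2(b) show that the centered terms $q_t-\mathbb Eq_t$ contribute at most $C\sqrt{\lambda n}\,p^{1/2}$.

It remains to bound the means. A product $F_{tu}B_{tv}$ vanishes unless $u\le t\le v$ and all three times lie in one fold. Also $F_{tt}B_{tt}=1$. Therefore **$A_{uv}=0$ unless $u<v$ and both times lie in the same fold.**

The $j$-th successor of $u$ in its fold is at least $jm_S$ steps later. Take $\Lambda_{tt}=\operatorname{sign}(\mathbb Eq_t)$. The Cauchy–Schwarz inequality, Assumption 3.2, and (4) give

$$\sum_t|\mathbb Eq_t|\le\|A\|_F\Big(|S|\sum_{j\ge1}\Theta^2(jm_S)^{-2\beta}\Big)^{1/2}\le C|S|\,m_S^{-\beta}\le Cnm^{-\beta}p^{1/4}.$$

By Lemma B.2(a), this bounds the contribution of the means.

**Step 4 (Summing over rounds).** The condition $s<2\beta/(4\beta-3)$ is equivalent to $s(1-\kappa)<1/2$. It also implies $s_0(1-\kappa)<1/4$. So every exponent of $p$ above is positive. By Lemma B.3(a), $p$ at least halves in each round, and the contributions are bounded by geometric series.

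At most $nm^{-\beta}$ times remain at the end. Since $\mathbb E|R_t|\le C$, they contribute at most $Cnm^{-\beta}$. □

### C.2 Proof of Theorem 3.2

Lower $s_f$ and $s_g$ proportionally so that their sum is $\tilde s$.

**Part (a).** Both $m^{-\beta}$ and $M_0^{-\tilde s}$ have order $r_n(s,\beta)$. Theorem 3.1 gives $\mathbb E\,T(\hat R-R)\le Cn\,r_n(s,\beta)$. Lemma B.1 with diagonal $A$, followed by Lemma B.2(b), gives $\mathbb E\,T(R-\mathbb ER)\le C\sqrt n$.

**Part (b).** The exponents $\mu,\nu$ exist because $\tilde s>s_*$. They satisfy $\beta\mu>1/2$, $\tilde s(1-\mu-\nu)>1/2$, and $\nu>0$. Hence every term in Theorem 3.1 is $O(n^{1/2-c})$.

**Part (c).** Take any sequence of admissible null distributions. By (b), we may replace $\hat R$ with $R$.

Let $R_t^{[h]}=\mathbb E(R_t\mid\eta_t,\dots,\eta_{t-h})$. The $L^4$ dependence measure of $R$ at lag $i$ is at most $C\theta(i)$. Telescoping over $h$ gives $\|R_t-R_t^{[h]}\|_4\le C\sum_{j>h}\theta(j)$. So the dependence measure of $R-R^{[h]}$ at lag $i$ is at most $C\min\{\theta(i),\sum_{j>h}\theta(j)\}$. Its sum over $i$, denoted $d_h$, tends to zero by dominated convergence. By (3) and Lemma B.2(b),

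$$\mathbb E\,N_L(R-R^{[h]})+\Big\|\sum_t(R_t-R_t^{[h]})\Big\|_2\le Cd_h\sqrt n.\tag{5}$$

Fix a large $h$. The array $R^{[h]}$ is centered and $h$-dependent, with bounded fourth moments. Let $V_n(k)$ be the variance of its $k$-th partial sum. The increments of $V_n$ are bounded, and the sum over $(k,l]$ has variance $V_n(l)-V_n(k)+O_h(1)$. Along a subsequence, $V_n(\lfloor nu\rfloor)/n$ thus converges uniformly to a continuous nondecreasing function $V(u)$. By (5), $V(1)\ge\sigma^2/4$.

The central limit theorem for $h$-dependent arrays shows that the scaled partial sums converge to a Brownian motion run on the clock $V$. Tightness follows from $\mathbb E|\sum_{\mathcal I}R_t^{[h]}|^4\le C_h|\mathcal I|^2$.

Summing the variances of the windows gives $\mathbb EQ_L(R^{[h]})=V_n(n)+O_h(L+n/L)$. Windows more than $L+h$ apart are independent, so $\operatorname{Var}Q_L(R^{[h]})=O_h(nL)$. Hence $Q_L(R^{[h]})/n\to V(1)$ in probability.

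By Brownian scaling, $T(R^{[h]})/Q_L(R^{[h]})^{1/2}$ converges to the maximum absolute value of a standard Brownian motion on $[0,1]$. This continuous limit law depends on neither the subsequence nor $h$. Letting $h\to\infty$ in (5) finishes the proof. □

### C.3 Proof of Theorem 4.1 and Propositions A.1 and A.2

**Step 1 (Upper bounds and the parametric lower bound).** Exchange $X$ and $Y$ if $\beta_->\beta_+$, and use Theorem 3.2(a). With its constant $C$, reject when $T(\hat R)/n>Cr_n(s,\beta)/\alpha$. By Markov's inequality, both error probabilities are at most $\alpha$ at separation $3Cr_n(s,\beta)/\alpha$. The unions in Section A lie in the model with total smoothness $s$ and $\beta_+=\beta_-=\beta$, so this also gives their upper bounds.

For the lower bound $cn^{-1/2}$, compare iid standard normal pairs with correlations $0$ and $cn^{-1/2}$. Their Kullback–Leibler divergence is $O(c^2)$. It remains to prove the lower bound of order $n^{-\beta s/(\beta+s)}$.

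**Step 2 (Covariate path).** Let

$$r=\lceil n^{\beta/(D(\beta+s))}\rceil,\qquad m=\lceil2n/r^D\rceil .$$

Then $r^{-Ds}\asymp m^{-\beta}\asymp n^{-\beta s/(\beta+s)}$. If $d\ge1$, let $Z_t$ cycle through the grid $\{0,1/r,\dots,(r-1)/r\}^d$, staying at each point for $m$ steps. We claim that

$$|u-v|\ge m\quad\Longrightarrow\quad\|x_u-x_v\|_\infty\ge1/r.\tag{6}$$

Indeed, either $Z_u\ne Z_v$, or $|u-v|\ge(r^d-1)m\ge n/r$. If $d=0$, then (6) follows from $m\ge n/r$.

**Step 3 (Random drift).** Choose a smooth function $\phi$ supported in $(-1,1)^D$ with $\sum_{i\in\mathbb Z^D}\phi(x-i)^2=1$ for all $x$. For iid standard normal coefficients $\zeta_i$, define

$$U(x)=\sum_i\zeta_i\,\phi(2rx-i),$$

and let $U'$ be an independent copy. Only $O(r^D)=O(n)$ coefficients matter on $[0,1]^D$.

The matrix $K_{uv}=\operatorname{Cov}(U(x_u),U(x_v))$ has unit diagonal. By (6), it vanishes when $|u-v|\ge m$. Write $K=I+K_++K_-$, where $K_+$ is strictly upper triangular and $K_-=K_+^\top$. For a small constant $c_0>0$, put

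$$\gamma_f=c_0r^{-Ds_f},\qquad\gamma_g=c_0r^{-Ds_g},\qquad\rho=\gamma_f\gamma_g\le Cc_0^2m^{-\beta}.$$

Let $H(x)$ be the sum of $|\zeta_i|$ over those $i$ with $\|2rx-i\|_\infty\le3$. Then $|U(x)|\le H(x)$. On a dyadic cube of side $\ell\le1/r$, the Taylor polynomial at the center approximates $U(x)$ within $C(r\ell)^JH(x)$. Since $J\ge Ds_f$, the approximation error of $\gamma_fU$ in Assumption 3.3 is at most

$$Cc_0\,(k+1)^{-s_f}\Big(\frac1n\sum_tH(x_t)^4\Big)^{1/4}$$

for all $k$ simultaneously. Also $\mathbb EH(x)^4\le C$. So, given $\delta>0$, we can choose $c_0$ such that $\gamma_fU$, $\gamma_gU$, and $\gamma_gU'$ all satisfy Assumption 3.3 with probability at least $1-\delta$.

**Step 4 (Indistinguishable pairs).** Let $(\varepsilon,\xi)$ be centered Gaussian and independent of $U,U'$, with

$$\operatorname{Cov}(\varepsilon)=\operatorname{Cov}(\xi)=V,\qquad \operatorname{Cov}(\varepsilon_u,\xi_v)=\Gamma_{uv}.$$

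Consider the following pairs. In pairs II and IV, $s_f=s_g$ and $\gamma=\gamma_f=\gamma_g$.

| Pair | Hypothesis | $(f,g)$ | $V$ | $\Gamma$ |
|---|---|---|---|---|
| I | null | $(\gamma_fU,\gamma_gU)$ | $I$ | $-\rho(K_++K_-)$ |
| I | alternative | $(\gamma_fU,\gamma_gU')$ | $I$ | $\rho I$ |
| II | null | $(\gamma U,\gamma U)$ | $I-\rho K$ | $-\rho(K_++K_-)$ |
| II | alternative | $(0,0)$ | $I$ | $\rho I$ |
| III | null | $(\gamma_fU,\gamma_gU)$ | $I$ | $-\rho K_+$ |
| III | alternative | $(\gamma_fU,\gamma_gU')$ | $I$ | $\rho(I+K_-)$ |
| IV | null | $(0,0)$ | $I+\rho K$ | $\rho(K_++K_-)$ |
| IV | alternative | $(\gamma U,\gamma U)$ | $I$ | $-\rho I$ |

We first check that these error laws exist and satisfy Assumption 3.1. Order the variables as $\varepsilon_1,\xi_1,\varepsilon_2,\xi_2,\dots$. The proposed covariance is $I+E$, where $|E_{ij}|\le\rho$ and $E_{ij}=0$ for $|i-j|>2m$. For small $c_0$, we have $m\rho\le1/40$, so $I+E\succeq I/2$ by Gershgorin's theorem.

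The Cholesky factor $\Omega$ has the same band and satisfies

$$\Omega_{jj}^2=1+E_{jj}-\sum_{k<j}\Omega_{jk}^2,\qquad\Omega_{ij}=\Omega_{jj}^{-1}\Big(E_{ij}-\sum_{k<j}\Omega_{ik}\Omega_{jk}\Big)\quad(i>j).$$

Induction on $j$ gives $|\Omega_{ij}|\le2\rho$ and $|\Omega_{jj}^2-1|\le1.2\rho$, because each sum is at most $8m\rho^2\le0.2\rho$ in absolute value. Thus the errors are a causal Gaussian moving average. Their dependence measure is below $5$ at lag $0$, at most $C\rho$ at lags $1,\dots,m$, and zero afterwards.

For small $c_0$, Assumption 3.1 follows from $\beta\ge\beta_0$. Both cross-covariance bounds hold with exponent $\beta$, and so with any smaller exponent.

In each null, $\Gamma$ has zero diagonal, so (1) holds for every realization of the drift. In each alternative, $\Delta_n=\rho$. After averaging over the drift, the two members of a pair are centered Gaussian laws for $(X,Y)$ with the same covariance matrix. They are therefore **identical**.

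Suppose a test had both error probabilities at most $\alpha$. Under this common law, its rejection probability would be at most $\alpha+\delta$ and at least $(1-\alpha)(1-\delta)$. This is impossible for small $\delta$.

Pair I proves Theorem 4.1(a). In pair III, the null has no cross-covariance when $Y$ leads, and the alternative has none when $X$ leads. This proves Proposition A.1. In pair IV, the null has no drift and the alternative has iid errors. This proves Proposition A.2.

**Step 5 (Hölder classes).** The Hölder norm of $\gamma_fU$ of order $Ds_f$ is at most $Cc_0\max_i|\zeta_i|$, and likewise for $g$. The maximum has expectation $O(\sqrt{\log n})$. Dividing $\gamma_f$ and $\gamma_g$ by $\sqrt{\log n}$ in pair I proves the general lower bound in Theorem 4.1(b).

Now suppose $2\beta s_0>s$, and keep the original amplitudes. By (6), each coefficient affects at most $m$ times. So it shifts $(X,Y)$ along a vector $a$ with

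$$\|a\|^2\le m(\gamma_f^2+\gamma_g^2)\le Cm^{1-2\beta s_0/s}\le Cn^{-c}.$$

Replace the coefficient with a bounded variable that has the same first $q$ moments as a standard normal. Gauss–Hermite quadrature supplies such a variable. Expand the shifted Gaussian error density to order $q$ in the coefficient. The terms through order $q$ cancel, and the remainders have $L^1$ norm at most $C_q\|a\|^{q+1}$, because the error covariance is at least $I/2$.

Adding the other independent shifts cannot increase total variation distance. Replacing all $O(n)$ coefficients, one at a time, therefore changes each mixture by $o(1)$ for a large fixed $q$. For small $c_0$, every resulting drift belongs to both the Hölder model and the sieve model.

Pair I now gives the sharp bound in Theorem 4.1(b). If $s_f=s_g$, then $2\beta s_0>s$ holds automatically. In pair II, the iid alternative is then within $o(1)$ in total variation of a mixture of admissible nulls. This proves Theorem 4.1(c). □
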